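# Worst-Case Optimal Concentration of Gossip Opinions in Communities of General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gossip opinion dynamics with stubborn agents and opinions in $[-1,1]$ over an arbitrary weighted graph. Take any connected set of $m$ regular agents, and let $\rho$ bound the ratio of its average external degree to its algebraic connectivity. For $\rho\le\delta<1$ and each time after a logarithmic number of relaxation times, we show that all but a fraction $\delta$ of these agents lie within $\rho\log_2(1/\rho)+O(\rho/\delta)$ of their expected average opinion, with probability at least $1-4e^{-\rho^2m/28}$. The theorem of Xing and Johansson covers two equal complete communities and a finite time interval, and in the worst case it needs a tolerance of order at least $\sqrt{\rho/\delta}$. We prove matching lower bounds in their model, for large networks and small $\rho$. The tolerance has the optimal order for $\delta\le1/2$, its leading constant is exact for fixed $\delta$, and the starting time is asymptotically exact for small fixed $\delta$. The upper bound also applies to stochastic block models with large constant internal degree and much smaller external degree.

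## 1 Introduction

When people talk mostly within their own group, opinions in the group align long before the whole network settles. The alignment is imperfect, because every conversation with an outsider disturbs it. The size of the remaining spread decides whether a community can be replaced by a single state in a reduced model, and whether nearby communities can be told apart. This paper determines the worst-case spread for the gossip model.

### 1.1 Related Work

Convergence of gossip averaging is studied in [1, 2], and persistent fluctuations caused by stubborn agents in [3]. The closest work is that of Xing and Johansson [4], who consider two equal communities with constant weights within and between them. Their main theorem shows that, over a finite time interval, most agents are near the expected average of their community. The proof applies the Markov inequality to a second moment. They leave sharp bounds, general graphs, and stochastic block models (SBMs) to future work.

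The paper [5] carries this analysis to SBMs with degrees $\omega(\log n)$. Becchetti et al. [6] give a second-moment analysis for regular graphs with two communities, random initial states, and no stubborn agents. Haeupler et al. [7] use a quadratic potential to study mean estimation by gossip under adversarial corruption.

Several ideas used below come from elsewhere. Splitting a function into a part with small support and a part with small energy is the Calderón–Zygmund method. Ouyang, Spector, and Stockdale [8] obtain such a splitting from an obstacle problem, and Wang [9] does so on graphs. Lemma 1 is a random, time-dependent analogue, and it uses the monotonicity argument of Loynes [10]. The role of repeated halving in averaging processes is identified in [11], and entropy methods for these processes appear in [12]. Our lower bounds use the tree expansion of kinetic theory [13]; see [14] for mean-field limits of opinion models and [15] for the relevant moment exponents.

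### 1.2 Contribution

Theorem 1 extends the main theorem of [4] to any connected set of regular agents in any weighted graph, and it removes the upper limit on time. It also lowers the worst-case tolerance from order $\sqrt{\rho/\delta}$ to $\rho\log_2(1/\rho)+O(\rho/\delta)$. The theorem is informative when $m$ is large compared with $\rho^{-2}$. Corollary 1 gives a finite-time bound for every $m$.

Theorem 2 shows that, for small $\rho$, the graph of [4] attains this tolerance. It does so up to a constant factor for $\rho\le\delta\le1/2$, and up to an additive $O(\rho)$ for fixed $\delta$. Corollary 3 treats SBMs whose degrees need not grow with the network.

The second moment is dominated by the few agents who recently met an outsider, so it cannot give these results. We separate those agents from the rest by tracking the process with an observer whose corrections are saturated.

### 1.3 Outline

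Section 2 formulates the problem, Section 3 contains the results, and Section 4 concludes. The longer proofs are in the Appendix.

**Notation.** We write $\log$ for the natural logarithm, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$. The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Scalar functions and inequalities act entrywise on vectors. The average of the entries of $x$ is $\bar x$, and $\Pi x:=x-\bar x\mathbf 1$.

## 2 Problem Formulation

Consider a finite undirected graph without self-loops and with weights $a_{ij}\ge0$. Its agents are divided into regular agents $\mathcal V_r$ and stubborn agents $\mathcal V_s$. Let $\alpha$ be the total edge weight. At each time $t=0,1,\dots$, an edge $e_t$ is drawn independently, and it equals $\{i,j\}$ with probability $w_{ij}=a_{ij}/\alpha$. Each regular endpoint moves to the average of the two endpoint states. Stubborn agents keep their states $z^s$. The regular states therefore satisfy
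$$X(t+1)=Q(t)X(t)+R(t)z^s,$$
where the matrices $Q(t)$ and $R(t)$ are determined by $e_t$.

Fix a community $\mathcal U\subset\mathcal V_r$ with $m$ agents, and let $\bar X(t)$ be the average state in $\mathcal U$. For $c\in\mathbb R$, define
$$\mathcal S(X(t),c,\varepsilon):=\{i\in\mathcal U:|X_i(t)-c|>\varepsilon\}.$$

**Problem.** Given $\delta$, find the tolerances $\varepsilon$ and the times $t$ for which $|\mathcal S(X(t),\mathbb E\bar X(t),\varepsilon)|<\delta m$ with high probability.

Theorem 1 gives sufficient conditions, and Theorem 2 shows how far they are necessary.

## 3 Theoretical Analysis

### 3.1 Main Results

Call an edge *internal* if both endpoints are in $\mathcal U$, and a *boundary edge* if exactly one is. Let $\mathcal L$ be the Laplacian of the internal edges with weights $w_{ij}$, and let $2\lambda$ be its second smallest eigenvalue. Since $\operatorname{tr}\mathcal L\le2$, we have $\lambda\le1$. Put
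$$\beta:=\frac1m\sum_{i\in\mathcal U,\,j\notin\mathcal U}w_{ij},\qquad \rho_{\mathcal U}:=\frac{\beta}{2\lambda}.$$

**Assumption 1 (Network topology).** The set $\mathcal U$ induces a connected graph, $m\ge2$, and $\rho\in(0,1)$ satisfies $\rho\ge\rho_{\mathcal U}$.

**Assumption 2 (Initial condition).** The vectors $X(0)$ and $z^s$ are deterministic, with entries in $[-1,1]$.

**Remark 1.** The ratio $\rho_{\mathcal U}$ is the average external degree of $\mathcal U$ divided by its algebraic connectivity. Nothing is assumed about the rest of the graph or about where the boundary edges attach. Other bounded opinion ranges follow by scaling.

We treat the states outside $\mathcal U$ as inputs. For an edge $e$ and $y\in\mathbb R$, define a map $\Phi_{e,y}$ on $\mathbb R^{\mathcal U}$. If $e$ is internal, it averages the two entries at $e$. If $e$ is a boundary edge with endpoint $i\in\mathcal U$, it replaces $x_i$ by $(x_i+y)/2$. Otherwise it is the identity. These maps preserve order and do not increase $\ell^1$ distances.

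A *driven process* is a sequence $x(t+1)=\Phi_{e_t,y_t}x(t)$, where $x(0)\in[-1,1]^{\mathcal U}$ is deterministic and $y_t\in[-1,1]$ is any function of $e_0,\dots,e_t$. The restriction of $X(t)$ to $\mathcal U$ is a driven process.

Let $P(t)$ be the matrix that averages along $e_t$ if $e_t$ is internal, and the identity otherwise. For fixed $v$, the standard contraction [1, 2] reads
$$\mathbb E\|\Pi P(t)v\|^2=\|\Pi v\|^2-\tfrac12v^T\mathcal Lv\le(1-\lambda)\|\Pi v\|^2.\tag{1}$$

Fix a scale $r>0$, let $h:=\lambda r/2$, and let $\operatorname{sat}_h$ denote truncation to $[-h,h]$. Define an observer $G$ and an error envelope $Z$ by $G(0)=x(0)$, $Z(0)=0$, and
$$G(t+1)=P(t)G(t)+u(t),\qquad u(t):=\operatorname{sat}_h\big(x(t+1)-P(t)G(t)\big),$$
$$Z(t+1)=(\tilde Z(t)-h)_+,\qquad \tilde Z(t):=\Phi_{e_t,2}Z(t).$$
The envelope has entries in $[0,2]$ and does not depend on the inputs $y_t$. The first lemma shows that $x$ equals $G$ at most agents, and that $G$ has little spread.

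**Lemma 1.** *Under Assumption 1, every driven process satisfies the following for all $t$.*

*(i) $|x(t)-G(t)|\le Z(t)$.*

*(ii) $\mathbb E\sum_if(Z_i(t))$ is nondecreasing in $t$ for every nondecreasing $f$.*

*(iii) $\mathbb E|\{i:Z_i(t)>0\}|\le4\rho m/r$ and $\mathbb E|\bar G(t)-\bar x(0)|\le\beta t$.*

*(iv) $\mathbb E\|\Pi G(t)\|^2\le m\big(e^{-\lambda t/2}+2\sqrt{\rho r}\big)^2$.*

**Proof.** (i) Each $G_i(t+1)$ lies between $[P(t)G(t)]_i$ and $x_i(t+1)$, so the entries of $G$ stay in $[-1,1]$. Suppose that (i) holds at time $t$. We claim that
$$|x(t+1)-P(t)G(t)|\le\tilde Z(t).$$
Unless $e_t$ is a boundary edge, this holds because $P(t)$ has nonnegative entries. For a boundary edge at $i$, only entry $i$ changes, and
$$\Big|\frac{x_i+y_t}2-G_i\Big|\le\frac{|x_i-G_i|+|y_t-G_i|}2\le\frac{Z_i+2}2.$$
Since $|a-\operatorname{sat}_h(a)|=(|a|-h)_+$, the claim gives (i) at time $t+1$. It also gives $|u(t)|\le\tilde Z(t)\wedge h$.

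(ii) The vector $Z(t+1)$ is the image of $0$ under $t+1$ independent, identically distributed, order-preserving maps. As $Z(1)\ge0$, omitting the first map can only decrease the result. The vector so obtained has the law of $Z(t)$.

(iii) Internal updates preserve $\sum_iZ_i$. A boundary update has probability $\beta m$ and adds at most $1$. Passing from $\tilde Z(t)$ to $Z(t+1)$ removes $\sum_i\tilde Z_i(t)\wedge h$. By (ii) the expected sum does not decrease, so
$$\mathbb E\sum_i\tilde Z_i(t)\wedge h\le\beta m\le2\lambda\rho m.\tag{2}$$
Each $i$ with $Z_i(t+1)>0$ contributes $h$ to this sum, which gives the first bound. The second follows from $\bar G(t+1)-\bar G(t)=\bar u(t)$.

(iv) By (2), $\mathbb E\|u(t)\|^2\le2h\lambda\rho m=\lambda^2\rho rm$. Let $g(t):=(\mathbb E\|\Pi G(t)\|^2/m)^{1/2}$. The Minkowski inequality and (1) give
$$g(t+1)\le(1-\lambda/2)g(t)+\lambda\sqrt{\rho r}.$$
Iterating from $g(0)\le1$ completes the proof. $\square$

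The lemma already gives a bound for communities of every size.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $c(t)$ be either $\mathbb E\bar X(t)$ or $\bar X(0)$. For all $t$ and all $\varepsilon,\delta\in(0,1)$,*
$$\mathbb P\{|\mathcal S(X(t),c(t),\varepsilon)|\ge\delta m\}\le\frac{24\rho}{\varepsilon\delta}+\frac{8e^{-\lambda t}}{\varepsilon^2\delta}+\frac{4\beta t}{\varepsilon}.$$

**Proof.** Take $r=\varepsilon/2$. By Lemma 1, the expected fraction of agents with $|X_i(t)-\bar G(t)|>r$ is at most $4\rho/r+(2e^{-\lambda t}+8\rho r)/r^2$. Only boundary updates change $\bar X$, each by at most $1/m$, so
$$|\mathbb E\bar X(t)-\bar X(0)|\le\beta t.\tag{3}$$
Hence $\mathbb E|\bar G(t)-c(t)|\le2\beta t$. Apply the Markov inequality to the fraction at level $\delta$ and to $|\bar G(t)-c(t)|$ at level $\varepsilon/2$. $\square$

**Remark 2.** In the worst case, the first and third terms of the corresponding bound in [4] have orders $\rho/(\varepsilon^2\delta)$ and $\beta t/(\varepsilon^2\delta)$.

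Two more lemmas are needed for the main theorem. One controls fluctuations, and the other bounds the distance between $\bar G$ and $\bar x$. They are proved in Appendices A and B.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and that the integer $T\ge0$ satisfies $\beta T\le1$. Let $F$ be $1$-Lipschitz for $\|\cdot\|_1$, on $[0,2]^{\mathcal U}$ in (i) and on $[-1,1]^{\mathcal U}$ in (ii).*

*(i) $\operatorname{Var}F(Z(T))\le4m$.*

*(ii) If $\mathbb EF(x(T))\le B$ for every driven process, then every driven process satisfies $\mathbb P\{F(x(T))\ge B+\rho m\}\le2e^{-\rho^2m/28}$.*

*(iii) For all $t$, $\mathbb P\{|\bar X(t)-\mathbb E\bar X(t)|\ge\rho\}\le2e^{-\rho^2m/8}$.*

**Lemma 3.** *In the setting of Lemma 2, suppose that $\rho\le1/18$, $\rho^2m\ge36$, and $r\ge9\rho$. Then $\mathbb E\bar Z(T)\le\rho\log_2(1/\rho)+40\rho$.*

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\rho\le\delta<1$, and set*
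$$T:=\Big\lceil\frac1\lambda\log\frac\delta{\rho^2}\Big\rceil,\qquad \varepsilon_*:=\rho\log_2\frac1\rho+50\rho+\frac{18\rho}\delta .$$
*For each $t\ge T$, with probability at least $1-4e^{-\rho^2m/28}$ there is $c\in\mathbb R$ such that*
$$|\mathcal S(X(t),c,18\rho/\delta)|<\delta m\quad\text{and}\quad|c-\mathbb E\bar X(t)|\le\rho\log_2\frac1\rho+50\rho.\tag{4}$$
*In particular, for all $t\ge T$,*
$$\mathbb P\{|\mathcal S(X(t),\mathbb E\bar X(t),\varepsilon_*)|\ge\delta m\}\le4e^{-\rho^2m/28}.\tag{5}$$

**Proof.** If $\rho>1/18$, then (4) holds with $c=0$. If $\rho^2m<36$, the probability bound is trivial. Assume that neither is the case. Then
$$\beta T\le2\rho\big(2\log(1/\rho)+1\big)\le1.$$
Take $r=9\rho/\delta$, so that $e^{-\lambda T}\le\rho r/9$. Let $b:=\rho\log_2(1/\rho)+40\rho$ and $\varphi(a):=(|a|-r)_+\wedge r$. Define
$$F(x):=\min_{c\in\mathbb R}\Big\{\sum_{i\in\mathcal U}\varphi(x_i-c)+m\big(|c-\bar x|-b\big)_+\Big\}.$$
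This function is $2$-Lipschitz for $\|\cdot\|_1$.

For any driven process, bound $F(x(T))$ by choosing $c=\bar G(T)$. Since $\varphi(a)\le r\wedge(a^2/(4r))$, Lemma 1(i) gives, at time $T$,
$$\varphi(x_i-\bar G)\le r\,\mathbb I_{[Z_i>0]}+\frac{(G_i-\bar G)^2}{4r}.$$
Lemmas 1(i) and 3 give $(|\bar G-\bar x|-b)_+\le|\bar Z-\mathbb E\bar Z|$. By Lemma 1(iii), (iv) and Lemma 2(i),
$$\mathbb EF(x(T))\le4\rho m+\frac{49}{36}\rho m+2\sqrt m\le6\rho m.$$

Given $X(t-T)$, the states in $\mathcal U$ from time $t-T$ onward form a driven process. Lemma 2(ii), applied to $F/2$, shows that $F(X(t))<8\rho m$ with probability at least $1-2e^{-\rho^2m/28}$.

On this event, let $c$ attain the minimum in $F(X(t))$. Every agent farther than $2r$ from $c$ contributes $r$ to the sum, so there are fewer than $8\rho m/r<\delta m$ of them. Also $|c-\bar X(t)|\le b+8\rho$. Lemma 2(iii) now gives (4), and (5) follows from the triangle inequality. $\square$

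**Remark 3.** The following picture explains the two scales in (4). A boundary update displaces one agent by an amount of order one. After $k$ halvings, $2^k$ agents are displaced by about $2^{-k}$, so this level holds a fraction of about $\rho2^k$ of the community. Setting that fraction equal to $\delta$ gives the width $\rho/\delta$. Each of the $\log_2(1/\rho)$ sparsely occupied levels moves the average by about $\rho$, while leaving the typical agent in place.

We next specialize to the model of [4]. It has $n_r\ge4$ regular agents in two equal communities, with weight $l_s>0$ within and $l_d>0$ between them. Each regular agent has total weight $l^{(s)}\ge0$ to the stubborn agents. As in [4], put
$$\lambda_1=\frac{l^{(s)}}{2\alpha},\qquad\lambda_2=\frac{l_dn_r+l^{(s)}}{2\alpha},\qquad\lambda_3=\frac{(l_s+l_d)n_r/2+l^{(s)}}{2\alpha}.$$

**Corollary 2.** *In this model, suppose that Assumption 2 holds and $0<\rho\le\delta<1$. Define $T$ and $\varepsilon_*$ as in Theorem 1, and let $t\ge T$.*

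*(i) Let $\lambda=\lambda_3-(\lambda_1+\lambda_2)/2$ and $\beta=\lambda_1+\lambda_2$, and suppose that $\rho\ge\beta/(2\lambda)$. With probability at least $1-8e^{-\rho^2n_r/56}$, fewer than $\delta n_r$ regular agents are farther than $\varepsilon_*$ from the expected average of their community.*

*(ii) Let $\lambda=(\lambda_2\wedge\lambda_3)-\lambda_1$ and $\beta=2\lambda_1$, and suppose that $\rho\ge\beta/(2\lambda)$. With probability at least $1-4e^{-\rho^2n_r/28}$, fewer than $\delta n_r$ regular agents are farther than $\varepsilon_*$ from the expected average of all regular agents.*

*Both statements hold for the initial averages if $\varepsilon_*$ is replaced by $\varepsilon_*+\beta t$.*

**Proof.** In the weights $a_{ij}$, each community has algebraic connectivity $l_sn_r/2$ and external degree $l_dn_r/2+l^{(s)}$. For $\mathcal V_r$, these quantities are $(l_dn_r)\wedge((l_s+l_d)n_r/2)$ and $l^{(s)}$. Apply Theorem 1 to both communities for (i), and to $\mathcal V_r$ for (ii). The last claim follows from (3). $\square$

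The next theorem shows that this model already attains the bounds of Theorem 1.

**Theorem 2.** *There are absolute constants $\rho_0,\delta_0>0$ with the following property. In the model of [4], take $l^{(s)}=0$ and $l_d=\rho l_s$ with $0<\rho\le\rho_0$. Let $\mathcal U$ be the first community, so that $\rho_{\mathcal U}=\rho$. Fix $s\ge0$, $\varepsilon>0$, and $\delta\in(0,1)$. Let $t=\lfloor s/(2\lambda)\rfloor$, and let $m\to\infty$ through even integers. Each statement below holds with probability tending to one.*

*(i) Let the two communities start at $1$ and $-1$. If $s\ge6\log(1/\rho)$ and*
$$\varepsilon<e^{-\rho s}\rho\log_2\frac1\rho-\frac{36\rho}{1-\delta},$$
*then $|\mathcal S(X(t),\mathbb E\bar X(t),\varepsilon)|\ge\delta m$.*

*(ii) With the same initial states, suppose that $6\log(1/\rho)\le s\le1/\rho$, $\rho\le\delta\le\delta_0$, and $\varepsilon\le\rho/(200\delta)$. Then $|\mathcal S(X(t),c,\varepsilon)|\ge\delta m$ for all $c\in\mathbb R$.*

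*(iii) Let half of each community start at $1$ and half at $-1$. If $\delta\le\delta_0$ and $2\varepsilon<e^{-(1+\rho)s/4}$, then $|\mathcal S(X(t),c,\varepsilon)|\ge\delta m$ for all $c\in\mathbb R$.*

**Proof.** See Appendix C. $\square$

**Remark 4.** Take $s=6\log(1/\rho)$, for which $t\ge T$ when $m$ is large. By (i) and (ii), the order $\rho\log(1/\rho)+\rho/\delta$ of $\varepsilon_*$ cannot be reduced for small $\rho$ and $\rho\le\delta\le1/2$. For fixed $\delta$, part (i) and Theorem 1 show that the best tolerance valid for all large communities and all $t\ge T$ is
$$\rho\log_2(1/\rho)+O(\rho).$$
For fixed $\delta\le\delta_0$, part (iii) with $\varepsilon=\varepsilon_*$ shows that (5) can fail at a time $(1-o(1))T$ as $\rho\to0$.

A community of a sparse SBM is usually disconnected. Theorem 1 applies once a small part is removed.

**Corollary 3.** *Consider an unweighted graph in which $n_1$ regular agents induce an Erdős–Rényi graph with edge probability $d/n_1$, where $d$ exceeds an absolute constant. Let $d'n_1$ be the number of edges leaving this set. With probability at least $1-e^{-d/50}$, the set has a connected subset $\mathcal U$ with*
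$$|\mathcal U|\ge(1-2e^{-d/50})n_1,\qquad\rho_{\mathcal U}\le1200\big(d'/d+e^{-d/50}\big).$$
*If the last expression is at most $\delta<1$ and Assumption 2 holds, then Theorem 1 applies to $\mathcal U$ with that expression as $\rho$.*

**Proof.** See Appendix D. $\square$

### 3.2 Discussion and Extension

Table 1 compares Theorem 1 with [4, Theorem 1(i)] when the initial averages of the two communities differ by a constant.

**Table 1. Concentration around expected community averages.**

| | Theorem 1(i) of [4] | Theorem 1 |
|---|---|---|
| Community | one of two equal complete blocks | any connected set of regular agents |
| Tolerance | $\Omega(\sqrt{\rho/(\delta\gamma)})$ | $\rho\log_2(1/\rho)+O(\rho/\delta)$ |
| Failure probability | $\gamma$ | $4e^{-\rho^2m/28}$ |
| End of time interval | $O(\varepsilon^2\delta\gamma/\beta)$ | none |

The bound of [4] improves when the two initial averages nearly agree. Our bounds are uniform over initial states and do not use such information. The lower bounds concern the worst case, and a particular graph may have tighter clusters. We have not optimized the numerical constants or the failure probability.

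By a union bound, the concentration in Theorem 1 holds simultaneously at any $\lfloor e^{\rho^2m/56}\rfloor$ prescribed times after $T$, with probability at least $1-4e^{-\rho^2m/56}$. Several communities of different sizes are handled in the same way, each with its own $\lambda$ and $\rho$.

## 4 Conclusion

In a large connected community with ratio at most $\rho$, all but a fraction $\delta$ of the gossip opinions form a cluster of width $O(\rho/\delta)$ after a logarithmic number of relaxation times. The center of the cluster is within $\rho\log_2(1/\rho)+O(\rho)$ of the expected average. Two complete communities attain both scales when $\rho$ and $\delta$ are small. The best constant in the width remains open.

## Appendix

### A. Proof of Lemma 2

Let $\mathcal H_s$ be generated by $e_0,\dots,e_{s-1}$, and let $N$ count the boundary edges among $e_0,\dots,e_{T-1}$. Then $N$ is binomial with mean $\beta mT\le m$, so
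$$\mathbb P\{N>3m\}\le e^{-3m}\,\mathbb Ee^N\le e^{(e-4)m}\le e^{-m}.$$
We use two facts about a single update $x\mapsto x'=\Phi_{e,y}x$. For an internal edge,
$$\|x'-x\|_1^2=2(\|x\|^2-\|x'\|^2).\tag{A.1}$$
For a boundary edge at $i$ with $|y-x_i|\le2$,
$$\|x'-x\|_1\le1,\qquad\|x'\|^2-\|x\|^2=\tfrac14(x_i+y)^2-x_i^2\le\tfrac13y^2.\tag{A.2}$$

**Proof of (i).** Let $F_s(z)$ be the expectation of $F(Z(T))$ when the recursion for $Z$ is started from $z$ at time $s$. It is $1$-Lipschitz. Comparison with the $\mathcal H_s$-measurable value $F_{s+1}((Z(s)-h)_+)$ gives
$$\operatorname{Var}\big(F_{s+1}(Z(s+1))\mid\mathcal H_s\big)\le\mathbb E\big\{\|\tilde Z(s)-Z(s)\|_1^2\mid\mathcal H_s\big\}.$$
We have $Z(0)=0$ and $\|Z(s+1)\|\le\|\tilde Z(s)\|$. Thus (A.1) and (A.2) with $y=2$ give
$$\sum_{s<T}\|\tilde Z(s)-Z(s)\|_1^2\le\tfrac83N+N.$$
Summing the variances of the martingale increments gives $\operatorname{Var}F(Z(T))\le11m/3$.

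**Proof of (ii).** Now set $F_T=F$ and
$$F_s(x):=\sum_ew_e\max_{|y|\le1}F_{s+1}(\Phi_{e,y}x).$$
Each $F_s$ is $1$-Lipschitz. Choosing a maximizing input at each step produces a driven process with $\mathbb EF(x(T))=F_0(x(0))$. Hence $F_0\le B$.

For an arbitrary driven process, put
$$D_s:=F_{s+1}(x(s+1))-F_{s+1}(x(s)),\qquad d_s:=F_s(x(s))-F_{s+1}(x(s)).$$
Then $\mathbb E\{D_s\mid\mathcal H_s\}\le d_s$ and $|D_s|\le\|x(s+1)-x(s)\|_1\le2$. Moreover, $\sum_{s<T}(D_s-d_s)=F(x(T))-F_0(x(0))$.

Let $\theta=\rho/14$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, we have $\mathbb E\{e^{\theta D_s-\theta^2D_s^2}\mid\mathcal H_s\}\le e^{\theta d_s}$. Therefore
$$\mathbb E\exp\Big(\theta\big(F(x(T))-B\big)-\theta^2\sum_{s<T}D_s^2\Big)\le1.$$
By (A.1), (A.2), and $\|x(0)\|^2\le m$, we have $\sum_sD_s^2\le2m+5N/3$. On the event $\{F(x(T))\ge B+\rho m,\ N\le3m\}$, the exponent is thus at least $\theta\rho m-7\theta^2m=\rho^2m/28$. The Markov inequality and the bound on $N$ give (ii).

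**Proof of (iii).** The matrix $\bar Q:=\mathbb EQ(t)$ is symmetric and substochastic, with eigenvalues in $[0,1]$. Let $f^{(k)}:=\bar Q^k\mathbf 1_{\mathcal U}$, whose entries lie in $[0,1]$. For stubborn $j$, set $f^{(k)}_j=0$ and $X_j=z_j^s$.

The Doob martingale of $m\bar X(t)$ has increments $\zeta_s-\mathbb E\{\zeta_s\mid\mathcal H_s\}$. Here, for $e_s=\{i,j\}$ and $f=f^{(t-s-1)}$,
$$\zeta_s:=f^T(X(s+1)-X(s))=-\tfrac12(f_i-f_j)(X_i(s)-X_j(s)).$$
So $|\zeta_s|\le|f_i-f_j|\le1$, and
$$\mathbb E\{\zeta_s^2\mid\mathcal H_s\}\le2f^T(I-\bar Q)f\le2(\|f\|^2-\|\bar Qf\|^2).$$
These deterministic bounds telescope to at most $2m$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we obtain $\mathbb Ee^{\theta m(\bar X(t)-\mathbb E\bar X(t))}\le e^{2\theta^2m}$ for $|\theta|\le1$. Take $\theta=\pm\rho/4$. $\square$

### B. Proof of Lemma 3

**Step 1 (A variance inequality).** Let $f$ and $\psi$ be functions on $[0,2]$ with Lipschitz constants $K_f$ and $K_\psi$. Suppose that $f$ is nondecreasing and that, for some $\kappa>0$ and all $z,z'$,
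$$f(z)+f(z')-2f\big(\tfrac{z+z'}2\big)\ge\kappa(\psi(z)-\psi(z'))^2.\tag{B.1}$$
A boundary update raises $\sum_if(Z_i)$ by at most $K_f$, and the passage from $\tilde Z$ to $Z$ does not raise it. Lemma 1(ii) therefore gives
$$0\le\mathbb E\sum_i\big[f(Z_i(T+1))-f(Z_i(T))\big]\le\beta mK_f-\kappa\,\mathbb E\{\psi(Z(T))^T\mathcal L\psi(Z(T))\}.$$
Hence $\mathbb E\|\Pi\psi(Z(T))\|^2\le\rho mK_f/\kappa$.

Let $J$ be uniform on $\mathcal U$ and independent of the edges. By Lemma 2(i), the average of $\psi(Z(T))$ has variance at most $4K_\psi^2/m\le\rho^2K_\psi^2/9$. The law of total variance gives
$$\operatorname{Var}\psi(Z_J(T))\le\frac{\rho K_f}\kappa+\frac{\rho^2K_\psi^2}9.\tag{B.2}$$
Below we write $a=1+z/\rho$ and $Y:=1+Z_J(T)/\rho$.

**Step 2 (The half moment).** For $a,b>0$,
$$2\sqrt{\tfrac{a+b}2}-\sqrt a-\sqrt b=\frac{(\sqrt a-\sqrt b)^2}{\sqrt{2(a+b)}+\sqrt a+\sqrt b}\ge\frac{(a^{1/4}-b^{1/4})^2}{1+\sqrt2}.$$
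So (B.1) holds for $f=a/2-\sqrt a$ and $\psi=a^{1/4}$, with $\kappa=1/(1+\sqrt2)$, $K_f=1/(2\rho)$, and $K_\psi=1/(4\rho)$. By (B.2), $\operatorname{Var}Y^{1/4}\le5/4$.

By Lemma 1(iii), the variable $Y^{1/4}-1$ is nonzero with probability at most $4/9$. The Cauchy–Schwarz inequality then gives
$$\mathbb E(Y^{1/4}-1)^2\le\tfrac95\operatorname{Var}Y^{1/4}\le\tfrac94.$$
By the Minkowski inequality, $\mathbb E\sqrt Y\le25/4$.

**Step 3 (Entropy).** We use the known comparison between the Jensen–Shannon and Hellinger divergences (see [16]):
$$a\log a+b\log b-(a+b)\log\tfrac{a+b}2\ge(\log2)(\sqrt a-\sqrt b)^2.$$
To verify it, scale to $a=1+x$ and $b=1-x$. The coefficient of $x^{2k}$ on the left is $1/(k(2k-1))$. The coefficient on the right is this number times $2(\log2)\,k\binom{2k}k4^{-k}$. That factor increases with $k$ and is below one only for $k=1$. The two sides agree at $x=1$, so the inequality follows from $x^{2k}\le x^2$.

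Thus (B.1) holds for $f=a\log a-a$ and $\psi=\sqrt a$, with $\kappa=\log2$, $K_f=\rho^{-1}\log(1+2/\rho)$, and $K_\psi=1/(2\rho)$. By (B.2) and Step 2,
$$\mathbb EY=\operatorname{Var}\sqrt Y+(\mathbb E\sqrt Y)^2\le\log_2\Big(1+\frac2\rho\Big)+\frac1{36}+\frac{625}{16}\le\log_2\frac1\rho+41.$$
Finally, $\mathbb E\bar Z(T)=\rho(\mathbb EY-1)$. $\square$

### C. Proof of Theorem 2

**Step 1 (The limiting tree).** Trace the interactions that determine $X_i(t)$ backward in time, giving each step the length $2\lambda=1/(m-1+\rho m)$. A traced agent meets a uniformly chosen member of its own community at rate $1-1/m$, and one of the other community at rate $\rho$.

While at most $K$ agents are traced, two of them meet with probability $O(K^2/m^2)$ per step, and there are $O(m)$ steps. Let $m\to\infty$ and then $K\to\infty$. The genealogies of two uniformly chosen agents of $\mathcal U$ converge to independent copies of the following tree, which is almost surely finite up to time $s$.

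Each particle lives for an exponential time of rate $1+\rho$ and then splits in two. Independently, each split is *external* with probability $\rho/(1+\rho)$. The root has sign $1$. Children inherit the sign of their parent, except that one child reverses it at an external split. The limiting state is
$$V(s)=\sum_{v\text{ alive at }s}2^{-|v|}\sigma_v,$$
where $|v|$ is the generation and $\sigma_v$ the sign. For the initial states in (iii), the $\sigma_v$ in this sum are instead independent uniform signs.

For each of the countably many values of $V(s)$, the fraction of agents holding that value has mean tending to its probability and variance tending to zero. Finitely many values carry almost all of the mass. Hence, in probability,
$$\sup_{B\subset\mathbb R}\Big|\frac1m|\{i\in\mathcal U:X_i(t)\in B\}|-\mathbb P\{V(s)\in B\}\Big|\to0.\tag{C.1}$$
Also $\mathbb E\bar X(t)\to\mathbb EV(s)$, since all states are bounded.

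**Step 2 (Stopping at generation $k$).** Consider the initial states of (i) and (ii). Conditioning on the first split shows that $\mu(s)=\mathbb EV(s)$ and $\nu(s)=\operatorname{Var}V(s)$ satisfy
$$\mu'=-\rho\mu,\qquad\nu'=-\tfrac12(1+\rho)\nu+\rho\mu^2,\qquad\mu(0)=1,\quad\nu(0)=0.$$
So $\mu=e^{-\rho s}$ and $\nu\le2\rho$.

Let $k\ge1$ satisfy $2^k\le1/\rho$, and let $\tau_v$ be the birth times in generation $k$. For $s\ge6\log(1/\rho)$,
$$\mathbb P\{\max_v\tau_v>s\}\le2^ke^{-s/2}\,\mathbb Ee^{\tau_v/2}\le4^ke^{-s/2}\le\rho.$$
Condition on the lifetimes and split types before generation $k$. If all $\tau_v\le s$, then $V(s)$ is an average of $2^k$ independent terms. Its conditional variance is at most $2\rho2^{-k}$, and its conditional mean is
$$M:=\mu\,2^{-k}\sum_{|v|=k}\sigma_ve^{\rho\tau_v}.$$

Let $H:=2^{-k}\sum_{|v|=k}e^{\rho\tau_v}$. The average $\bar\tau$ of the birth times has mean $k/(1+\rho)$ and variance at most $\sum_{j<k}2^{-j}\le2$. The nonnegative variable $H-1-\rho\bar\tau$ has mean
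$$(1+\rho)^k-1-\frac{\rho k}{1+\rho}=O(\rho^2k^2).$$
Therefore $\mathbb E|H-1-\rho k|\le\sqrt2\rho+O(\rho^2k^2)\le2\rho$ when $\rho_0$ is small.

Lifetimes are independent of split types. So, given the split types before generation $k$ and any $\kappa>0$, the inequalities
$$|H-1-\rho k|\le\kappa,\qquad|V(s)-M|\le\kappa\tag{C.2}$$
both hold except with probability at most
$$\rho+2\rho/\kappa+2\rho2^{-k}/\kappa^2.\tag{C.3}$$
Let $E_0$ be the event that no split before generation $k$ is external. Then $\mathbb P(E_0)\ge1-\rho2^k$, and $M=\mu H$ on $E_0$.

**Step 3 (Proof of (i)).** Put $\eta=1-\delta$. The hypothesis on $\varepsilon>0$ forces $\eta>36\rho$. Choose $k$ with $\eta/16<\rho2^k\le\eta/8$, and take $\kappa=16\rho/\eta$. Each term of (C.3) is at most $\eta/8$. Also $\log_2(1/\rho)-k\le\log_2(16/\eta)\le4/\eta$. With probability at least $1-\eta/2>\delta$, both $E_0$ and (C.2) hold, and then
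$$V(s)\ge\mu(1+\rho k)-2\kappa\ge\mu+\mu\rho\log_2(1/\rho)-36\rho/\eta.$$
The right side exceeds $\mu+\varepsilon$, so Step 1 gives (i).

**Step 4 (Proof of (ii)).** Choose $k$ with $16\delta\le\rho2^k<32\delta$, and take $\kappa=\mu2^{-k}/4$. Since $\mu\ge1/e$, the quantity (C.3) is $O(\delta)$. It is at most $1/2$ when $\delta_0$ is small.

Let $E_1$ be the event that exactly one split before generation $k$ is external, and that it occurs in generation $k-1$. For small $\delta_0$,
$$\mathbb P(E_1)\ge2^{k-1}\frac\rho{1+\rho}(1-\rho2^k)\ge4\delta,\qquad\mathbb P(E_0)\ge4\delta.$$
On $E_1$, exactly one sign in generation $k$ is negative, so $M\le\mu H-8\kappa$. By (C.2), each of the events
$$\{V(s)\ge\mu(1+\rho k)-2\kappa\},\qquad\{V(s)\le\mu(1+\rho k)-6\kappa\}$$
has probability at least $2\delta$. The two half-lines are separated by $4\kappa>\rho/(32e\delta)>2\varepsilon$. Every interval $[c-\varepsilon,c+\varepsilon]$ misses one of them, and (C.1) gives (ii).

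**Step 5 (Proof of (iii)).** Here $V(s)$ is symmetric. Let $M_p(s):=\mathbb E|V(s)|^p$, and let $\hat V$ be an independent copy of $V=V(s)$. Conditioning on the first split gives
$$M_p'=(1+\rho)\big(2^{-p}\mathbb E|V+\hat V|^p-M_p\big),\qquad M_p(0)=1.$$
In particular, $M_2=e^{-(1+\rho)s/2}$.

Take $p=5/2$. A Taylor expansion around the larger of $|a|$ and $|b|$ gives an absolute constant $C$ such that
$$\tfrac12\big(|a+b|^p+|a-b|^p\big)\le|a|^p+|b|^p+C\big(|a|^{1/2}b^2+|b|^{1/2}a^2\big).$$
By symmetry and the Jensen inequality,
$$M_p'\le(1+\rho)\big(-(1-2^{-3/2})M_p+CM_2^{5/4}\big).$$
Since $1-2^{-3/2}>5/8$, integration gives $M_p\le C'M_2^{5/4}$ with an absolute constant $C'$.

The Hölder inequality now yields
$$\tfrac34M_2\le M_p^{4/5}\,\mathbb P\{|V|\ge\tfrac12\sqrt{M_2}\}^{1/5}.$$
So each of the events $\{\pm V\ge\frac12\sqrt{M_2}\}$ has probability at least a positive absolute constant. Take $\delta_0$ below that constant. As $2\varepsilon<\sqrt{M_2}$, the conclusion follows from (C.1) as in Step 4. $\square$

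### D. Proof of Corollary 3

Well-connected cores of sparse random graphs are known (see [17]). We give a short argument for the version needed here. All edges and degrees below refer to the graph on the $n_1$ agents. Write $e(S,S')$ for the number of edges between two sets, and put $q:=n_1e^{-d/50}$.

For a set $S$ of size $k\in[q,2n_1/3]$, the Chernoff bound gives $\mathbb P\{e(S,S^c)<dk/6\}\le e^{-dk/24}$. There are at most $e^{k(1+d/50)}$ such sets. Let $D$ be the set of agents with degree above $2d$. For large $d$, the expected total degree of $D$ is at most $n_1de^{-d/4}$. Hence, with probability at least $1-e^{-d/50}$, every such $S$ has $e(S,S^c)\ge d|S|/6$, and $D$ has total degree at most $q$.

Let $S$ be a largest subset of $D^c$, possibly empty, with $|S|\le2n_1/3$ and $e(S,D^c\setminus S)\le d|S|/12$. If $|S|\ge q$, then $d|S|/6\le d|S|/12+q$, which is impossible for $d>12$. So $|S|<q\le n_1/6$.

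Put $\mathcal U:=D^c\setminus S$, so that $|\mathcal U|\ge n_1-2q\ge n_1/2$. If $S'\subset\mathcal U$ is nonempty and $|S'|\le|\mathcal U|/2$, the maximality of $S$ gives $e(S',\mathcal U\setminus S')>d|S'|/12$.

The Cheeger inequality [18] states that a graph with edge expansion $\iota$ and maximum degree $\Delta$ has algebraic connectivity at least $\iota^2/(2\Delta)$. For $\mathcal U$, this is at least $d/576$. In the full graph, at most $d'n_1+q+dq/12\le d'n_1+dq$ edges leave $\mathcal U$. Dividing by $|\mathcal U|d/576$ gives the bound on $\rho_{\mathcal U}$. $\square$
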